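# One Incomplete Sample Is Not Enough: A Dichotomy for Counting Induced Subgraphs with Neighborhood Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Fotakis, Pittas and Skoulakis estimate subgraph counts from two incomplete samples of a network and a few neighborhood queries, and ask what a single sample can guarantee. We study this question for relative error. Fix a connected graph $H$ with at least 11 vertices. Consider $n$-vertex networks with degrees between $C\log n$ and $\log^2 n$ and at least $t$ induced copies of $H$, where $\mathrm{polylog}(n)\le t\le\sqrt n/\mathrm{polylog}(n)$. With two samples, no queries are needed. With one sample, polylogarithmically many queries suffice if $H$ is a clique, a star, or a star with one extra edge. For every other $H$, the query complexity with one sample is $\tilde\Theta(n/t)$, the same as with no sample at all. For induced 4-cycles, we also separate one sample from two without any assumption on the degrees.

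## 1 Introduction

A network is often observed with some of its edges missing, and correcting the record is expensive. For clique counts, a missing edge can only destroy copies. For other induced subgraphs, it can also create copies that do not exist. We ask when true copies can be told from false ones using a single observation.

**Relation to Previous Work and Motivation.** Fotakis, Pittas, and Skoulakis (2021) combine free incomplete samples with costly neighborhood queries. With two samples and constantly many queries, they estimate the number of edges within relative error, and the number of $k$-cliques within a small fraction of the number of $k$-vertex stars. They regard the second sample as a technical device and leave single-sample guarantees open. They also suggest that cliques are the hardest graphlets for their method.

The natural strengthening of their results would give relative error for every graphlet, from one sample and few queries. We show that this is impossible in a regime where two samples achieve it with no queries. Up to finitely many small graphlets, we determine exactly when one sample suffices in that regime. Cliques turn out to be among the few easy cases. None of this contradicts their additive guarantee.

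**The Model.** For a graph $G$ and a vertex set $B$, let $G^B$ be $G$ with all edges inside $B$ deleted. A *sample* of $G$ is $G^B$, where the *hidden* set $B$ is $p$-random, i.e., contains each vertex independently with probability $p$. The other vertices are *visible*. The algorithm knows $p$ but not $B$. A *query* to $v$ returns its neighborhood $N_G(v)$.

Fix a connected graph $H$ on $k\ge2$ vertices, and let $\rho(G)$ be the number of vertex sets inducing $H$. An $(\epsilon,\delta)$-estimator returns $\hat\rho$ with $|\hat\rho-\rho(G)|\le\epsilon\rho(G)$ with probability at least $1-\delta$. Algorithms may be randomized and adaptive. We count queries, not running time.

For an integer $t\ge1$, let $Q_j(t)$ be the least number of queries of an $(\epsilon,\delta)$-estimator that receives $j$ independent samples and works on all $n$-vertex networks with degrees in $[d,\Delta]$ and $\rho(G)\ge t$.

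**Notation.** We fix $p\in(0,1)$, $\epsilon\in(0,1/2]$ and $\delta\in(0,1/3]$, and put $r=1-p$. Constants may depend on these and on $H$. Throughout, $C$ is a sufficiently large constant and $n$ is sufficiently large. A graph is *$H$-free* if it has no induced copy of $H$. We write $F\oplus e$ for $F$ with the adjacency of the pair $e$ toggled. A vertex is *universal* if it is adjacent to all others. The *2-core* of $H$ is what remains after repeatedly deleting vertices of degree at most one. We call $H$ *exceptional* if it is a clique, a star, or a star with one edge added between two leaves.

### Contributions: Results and Techniques

Theorems 1–3 assume
$$d\ge C\log n\qquad\text{and}\qquad\Delta\ge Cd .$$
Such networks satisfy the density conditions of Fotakis, Pittas, and Skoulakis (2021). Our main result is the following lower bound.

**Theorem 1.** *Suppose that $k\ge11$ and $H$ is not exceptional, or that $k$ is arbitrary and the 2-core of $H$ is nonempty and not complete. Then*
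$$Q_1(t)\ge\frac{n}{t\,d^{C}}\qquad\text{for all } 1\le t\le\frac{\sqrt n}{d^{C}} .$$

Both the bound and its range are tight up to factors polynomial in $\Delta$, and a second sample removes the difficulty.

**Theorem 2.** *For every connected $H$:*

*(a) $Q_0(t)\le n\Delta^C/t$ for all $t$;*

*(b) $Q_1(t)=0$ for $t\ge\sqrt n\,\Delta^C$;*

*(c) $Q_2(t)=0$ for $t\ge C\Delta^{k-2}$.*

The three exceptional families cannot be included in Theorem 1.

**Theorem 3.** *If $H$ is exceptional, then $Q_1(t)\le\Delta^C$ for $t\ge\Delta^C$.*

For polylogarithmic $\Delta$ and $\mathrm{polylog}(n)\le t\le\sqrt n/\mathrm{polylog}(n)$, the query complexity is therefore as follows.

| Graphlet | No sample | One sample | Two samples |
|---|---|---|---|
| As in Theorem 1 | $\tilde\Theta(n/t)$ | $\tilde\Theta(n/t)$ | $0$ |
| Exceptional | $\tilde O(n/t)$ | at most $\mathrm{polylog}(n)$ | $0$ |

The graphlets left unclassified, such as the 4-vertex path, have at most ten vertices and an empty or complete 2-core. For 4-cycles, a separation holds even without degree assumptions.

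**Theorem 4.** *Let $H$ be the 4-cycle, and consider all $n$-vertex networks with $\rho(G)\ge t$. Two samples and no queries suffice if $t\ge Cn^2\log^2n$. If $\delta\le p/4$ and $1\le t\le n^3/C$, one sample requires $\Omega(n/t^{1/3})$ queries.*

The lower bounds rest on the identity $(G^A)^B=(G^B)^A$. If the underlying network is itself a sample of another graph, the observer cannot tell which of the two deletions is the noise. We use this to build components that contain $H$, although each of their samples is also a reasonably likely sample of an $H$-free component. Theorem 3 comes from a converse: for exceptional $H$, every true copy leaves, with constant probability, a trace that no plausible $H$-free network explains.

### Other Related Work

The closest statistical work is by Klusowski and Wu (2018). They study the same sampling process without queries, mainly when the hidden set is disclosed, and they observe that withholding it worsens estimation. Theorem 2(c) uses their weights. Our hard networks, like theirs, are disjoint unions of random components, and we compare the resulting mixtures by a standard second-moment argument. The new ingredients are the components themselves and the converse in Section 4.

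Chang, Kolaczyk, and Yao (2022) show that replicates are necessary under independent edge noise with unknown error rates. Here the noise parameter is known. For subgraph counting from queries alone, see Eden, Ron, and Seshadhri (2018) and Assadi, Kapralov, and Khanna (2019).

## 2 Estimating Graphlet Counts from One Sample: The Lower Bound

We first define the components of the hard networks. We then derive Theorem 1 from their properties, and finally construct them.

Let $D=\lceil2d/r\rceil$. A *frame* is a graph $R$ on a disjoint union $K\cup U$, with $|K|\le k$ and $|U|\le d^{O(1)}$. It has no edges inside $K$, its maximum degree is $O(d)$, and each of its vertices has at least $D$ neighbors in $U$.

A *type* is a pair $(F',T)$, where $F'$ is a graph on $K$ and $T\subseteq K$. For $A\subseteq U$, the corresponding *block* is
$$F'\cup R^{T\cup A}.$$
In a *random block* of a given type, $A$ is $p$-random. Call $A$ *regular* if every vertex has at least $d$ $R$-neighbors in $U\setminus A$. In that case all degrees of the block lie in $[d,\Delta]$. By the Chernoff bound, a $p$-random $A$ fails to be regular with probability at most $|K\cup U|e^{-d/4}$.

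Given a graph $F$ on $K$ and a non-edge $xy$ of $F$, the *bad type* is $(F,\{x,y\})$. The *good types* are

- $(F\oplus e,\{x,y\})$, for every pair $e\subseteq K$;
- $(F\oplus xy,T)$, for every $T\subseteq K$ with $|T|\le1$.

We call $(R,F,x,y)$ a *gadget* for $H$ if every bad block with regular $A$ contains an induced $H$, and every good block is $H$-free.

Let $P_{\rm bad}$ be the law of a sample of a random bad block. Let $P_{\rm good}$ be the law of a sample of a random block whose type is uniform among the good types.

**Lemma 1** (Exchange Lemma). *There is a constant $\kappa\ge1$ such that $P_{\rm bad}(S)\le\kappa P_{\rm good}(S)$ for every graph $S$.*

*Proof.* If the hidden set is $I\cup B$, with $I\subseteq K$ and $B\subseteq U$, then the sample of a block is
$$(F')^I\cup\big(R^{T\cup A}\big)^{I\cup B}.$$
Let $P[F',T,I]$ be its law for independent $p$-random $A$ and $B$.

If $|I|\ge2$, choose a pair $e\subseteq I$. Then $F^I=(F\oplus e)^I$, so
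$$P[F,\{x,y\},I]=P[F\oplus e,\{x,y\},I].$$
If $|I|\le1$, then $F^I=F=(F\oplus xy)^{\{x,y\}}$. Exchanging $A$ and $B$ gives
$$P[F,\{x,y\},I]=P[F\oplus xy,I,\{x,y\}].$$
The law $P_{\rm bad}$ is a mixture of the left-hand sides. Each right-hand side appears in the mixture $P_{\rm good}$ with weight at least $\min(p,r)^k$ divided by the number of good types. ∎

**Lemma 2.** *If $H$ has a gadget, the conclusion of Theorem 1 holds.*

*Proof.* Let $b=|K\cup U|$ and $g=\lfloor n/(2b)\rfloor$. The network is a disjoint union of $g$ independent random blocks, $t$ fixed bad blocks with regular $A$, and cliques of sizes in $[d+1,2d+1]$ on the remaining vertices. There is room for these because $t\le\sqrt n/d^C$. The cliques are $H$-free. The fixed blocks contain $\rho_0$ copies of $H$, where $t\le\rho_0\le tb^k$.

Under the distribution $\nu_0$, each random block has a uniform good type. Under $\nu_1$, it is bad with probability $\beta=100\rho_0/g$ and has a uniform good type otherwise. In both cases $\rho(G)\ge t$, and all degrees lie in $[d,\Delta]$ with probability $1-o(1)$.

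Under $\nu_0$ we have $\rho(G)=\rho_0$. Under $\nu_1$, Chebyshev's inequality gives at least $3\rho_0$ random bad blocks with probability at least $0.98$, so $\rho(G)\ge4\rho_0$ with probability at least $0.98-o(1)$. An $(\epsilon,\delta)$-estimator therefore distinguishes $\nu_0$ from $\nu_1$ with advantage at least $1/4$.

Suppose that it makes $q\le n/(td^C)$ queries, and fix its coins. Whenever it queries a random block, we reveal the block's type and its set $A$. A transcript consists of the samples $S_1,\dots,S_g$ of the random blocks and the revealed data. Its probability factors over the blocks. Put
$$\lambda_i=1-\beta+\beta\frac{P_{\rm bad}(S_i)}{P_{\rm good}(S_i)},\qquad\Lambda=\prod_{i=1}^g\lambda_i .$$

Consider a transcript that is possible under $\nu_0$. In the likelihood ratio of $\nu_1$ to $\nu_0$, an unqueried block contributes $\lambda_i$. A queried block contributes $1-\beta$, which is at least $(1-\kappa\beta)\lambda_i$ by Lemma 1. The ratio is thus at least $(1-q\kappa\beta)\Lambda$.

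Under $\nu_0$ the $\lambda_i$ are independent, and Lemma 1 gives $\mathbb E\lambda_i=1$ and $\mathbb E\lambda_i^2\le1+\kappa\beta^2$. Hence the total variation distance between the transcripts is at most
$$\mathbb E|1-\Lambda|+q\kappa\beta\le\sqrt{e^{\kappa\beta^2g}-1}+q\kappa\beta .$$
We have $\beta^2g\le t^2d^{O(1)}/n$ and $q\beta\le qt\,d^{O(1)}/n$, with exponents independent of $C$. For large $C$ the distance is $o(1)$, a contradiction. ∎

The next lemma completes the proof of Theorem 1.

**Lemma 3.** *Every $H$ satisfying the hypothesis of Theorem 1 has a gadget.*

*Proof.* In a good block, $K$ never induces a copy of $F$, because the number of edges differs by one. We use this in each of the four cases below.

By Erdős and Sachs (1963), there is a $(D+1)$-regular graph of girth greater than $k$ on at most $4(D+1)^{k+1}$ vertices. To give $v\in K$ an *appendage*, we identify $v$ with one vertex of a fresh copy of this graph and put the other vertices in $U$. If $A$ is regular, the appendage retains minimum degree at least $d\ge k$. Every rooted tree on at most $k$ vertices then embeds greedily in it with root $v$, and the girth makes the embedding induced.

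*Case 1: the 2-core is nonempty and not complete.* Let $F$ be the 2-core, let $xy$ be any non-edge of $F$, and give every vertex of $K$ an appendage. Since $H$ is $F$ with trees attached, a bad block with regular $A$ contains an induced $H$.

A copy of $F$ meets each appendage in a forest. If this forest contained a non-root vertex, it would contain a non-root vertex of degree at most one, whereas $F$ has minimum degree at least two. So any copy of $F$ lies in $K$. Good blocks are therefore $F$-free, and hence $H$-free.

*Case 2: the 2-core is a clique of size $s\ge6$.* Let $F$ be the subgraph of $H$ induced by the clique and its outside neighbors. These neighbors are leaves of $F$, and there is at least one because $H$ is not a clique. Let $y$ be such a leaf and $x$ a clique vertex not adjacent to it. Give every leaf an appendage. Split the clique into two groups of size at least three, and join each group completely to its own copy of $K_{D,D}$. As before, a bad block with regular $A$ contains an induced $H$.

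In a good block, a clique meeting a copy of $K_{D,D}$ has at most $(s-3)+2<s$ vertices. A clique meeting an appendage has at most three. So an induced $F$ must use the original $s$-clique. Each of its other vertices has exactly one neighbor in that clique. Vertices of the copies of $K_{D,D}$ have at least two such neighbors, since $T$ contains at most one clique vertex. Non-root vertices of appendages have none. The copy must therefore be $K$, which is impossible.

In the remaining cases, $k\ge11$, and $H$ is a tree or has a clique of size $s\le5$ as its 2-core. Every cycle of $H$ lies in that clique. Consequently:

> (∗) Two vertices of $H$ have at most three common neighbors, and at most one if they are nonadjacent.

Let $U$ be a clique on $D+1$ vertices, joined completely to $K$. In any block, the vertices of $U\setminus A$ are universal. Within $K\cup A$, every vertex of $A$ has neighborhood exactly $K\setminus T$.

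*Case 3: $H$ has no universal vertex.* Let $F=H$, so that bad blocks contain an induced $H$. Suppose that $H$ has a vertex $w$ of degree at least $k-3$. At most four neighbors of $w$ lie in a triangle with it. By (∗), at most two neighbors of $w$ are adjacent to a non-neighbor of $w$. So $w$ is adjacent to at least $k-9\ge2$ leaves, and we let $x,y$ be two of them. If there is no such $w$, let $xy$ be any non-edge.

Suppose that $Y$ induces $H$ in a good block of type $(F',T)$. Then $Y\subseteq K\cup A$ and $Y\ne K$, so $Y$ meets $A$.

First let $|Y\cap A|\ge2$. By (∗) and connectivity, $Y$ contains exactly one vertex $c$ of $K\setminus T$. Since $c$ is not universal in $Y$, some vertex of $Y\cap T$ is not adjacent to $c$. By connectivity, this vertex is joined to $c$ through a second vertex of $T$. Thus $T=\{x,y\}$, $F'=F\oplus xy$, and $c$ is adjacent to exactly one of $x,y$. But $c$ has degree $k-2$ in $Y$, so $w$ exists and $x,y$ were chosen as leaves with the same neighbor. This is a contradiction.

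Now let $Y\cap A=\{z\}$. Then $z$ has degree at least $k-3$ in $Y$, so again $w$ exists. The set $Y$ omits exactly one vertex of $K$, and there are three possibilities.

- Suppose $w\in Y$. Among the other $k-2$ vertices of $Y$, $z$ has at least $k-4$ neighbors and $w$ has at least $k-5$. They share at least $k-7\ge4$, contradicting (∗).
- Suppose $w\notin Y$ and $T=\{x,y\}$. Both $x$ and $y$ are isolated in $F-w$ and nonadjacent to $z$. Toggling one pair cannot connect both to the rest of $Y$.
- Suppose $w\notin Y$ and $|T|\le1$. Then $F'=F\oplus xy$. Removing $w$ loses at most $k-2$ edges, and adding $z$ gains at least $k-2$. So $Y$ spans more edges than $H$.

*Case 4: $H$ has a universal vertex $w$.* Since $H$ is not exceptional, $s\in\{4,5\}$, and $F=H-w$ consists of an $(s-1)$-clique and $k-s\ge3$ isolated vertices. Let $x,y$ be two of the isolated vertices. In a bad block with regular $A$, the set $K$ and any vertex of $U\setminus A$ together induce $H$.

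An induced $F$ in a good block lies in $K\cup A$ and contains some $z\in A$. If $z$ is isolated in the copy, the copy has a triangle inside $A\cup T$, a set that spans at most one edge. Otherwise, $z$ has a neighbor $c\in K\setminus T$ in the copy. The isolated vertices of the copy are adjacent to neither $z$ nor $c$, so they all lie in $T$. But $|T|\le2$. Good blocks are therefore $F$-free, and hence $H$-free. ∎

## 3 Estimating the Number of Arbitrary Graphlets

We next prove Theorem 2. Note that a vertex lies in $O(\Delta^{k-1})$ connected $k$-sets, and a pair of vertices lies in $O(\Delta^{k-2})$.

**No Sample.** Let $\rho_v$ be the number of copies of $H$ containing $v$. It can be computed with $\Delta^{O(1)}$ queries. For uniform $v$, the variable $n\rho_v/k$ has mean $\rho(G)$ and variance at most $n\Delta^{O(1)}\rho(G)$. Averaging over $n\Delta^{O(1)}/t$ independent choices and applying Chebyshev's inequality proves (a).

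**One Sample.** Inclusion–exclusion over the non-edges of $H$ gives $\rho(G)=\sum_{H'}a(H')$. The sum is over all connected, not necessarily induced, $k$-vertex subgraphs $H'$ of $G$, and $a(H')=O(1)$ depends only on the isomorphism type. Following Horvitz and Thompson (1952), sum $a(H')/\mathbb P[H'\text{ survives}]$ over the subgraphs that survive in the sample. This estimator is unbiased. It has at most $n\Delta^{O(1)}$ bounded terms, each independent of all but $\Delta^{O(1)}$ others. Its variance is therefore at most $n\Delta^{O(1)}$, which proves (b).

**Two Samples.** Given $G_1$ and $G_2$, declare $v$ hidden in $G_1$ if some edge of $G_2$ at $v$ is missing from $G_1$. No visible vertex is declared hidden. A hidden vertex is detected whenever it has a neighbor that is hidden in $G_1$ and visible in $G_2$, so it is missed with probability at most $(1-pr)^{d_G(v)}$. With probability $1-o(1)$, all declarations are correct.

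It thus suffices to analyze an estimator that knows the hidden set of $G_1$. Give each $k$-set inducing $H$ in $G_1$ the weight used for cliques by Klusowski and Wu (2018):

- $(1-kp)/r^k$ if it has no hidden vertex;
- $1/r^{k-1}$ if it has exactly one;
- $0$ otherwise.

Return the total weight. A set with at most one hidden vertex induces the same graph in $G$ and $G_1$, so only true copies contribute.

Fix a true copy and one of its vertices. The expected weight is $1$ if that vertex is hidden, and $(1-kp+(k-1)p)/r=1$ if it is visible. So the estimator is unbiased, and copies sharing at most one vertex are uncorrelated. The variance is $O(\Delta^{k-2}\rho(G))$, which proves (c). ∎

## 4 Estimating the Number of Exceptional Graphlets

In this section we prove Theorem 3. An exceptional $H$ consists of a universal vertex joined to a graph $J$ that is complete, is edgeless, or has exactly one edge. Let $c(w)$ count the induced copies of $J$ in $G[N_G(w)]$. Then $\sum_wc(w)=u\rho(G)$, where $u$ is the number of universal vertices of $H$.

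The algorithm flags vertices whose observed neighborhood cannot plausibly come from a $J$-free graph. Fix a sufficiently small $\eta>0$, depending only on $p$. For subsets of a ground set $X$, say that $B$ is *balanced on* $Y$ if
$$\big||B\cap Y|-p|Y|\big|\le\eta|X| .$$
An *explanation* of a graph $S$ on $X$ is a pair $(\Gamma',B')$ such that:

1. $\Gamma'$ is $J$-free and $S=(\Gamma')^{B'}$;
2. for every $Y_0\subseteq X$ with $|Y_0|\le k$, the set $B'$ is balanced on the set of vertices with no $\Gamma'$-neighbor in $Y_0$.

Taking $Y_0=\emptyset$ shows that $B'$ is balanced on $X$. Given the sample $G_1$, let $S_w=G_1[N_{G_1}(w)]$. We *flag* $w$ if $S_w$ contains an induced $J$ and has no explanation.

Let $\pi(w)$ be the probability that $w$ is flagged. Put $f(w)=c(w)/\pi(w)$ if $c(w)>0$, and $f(w)=0$ otherwise. Querying $w$ and its neighbors determines $f(w)$.

> **Algorithm 1.** One-Sample Estimator for Exceptional Graphlets.
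>
> 1. Compute the set $\Phi$ of flagged vertices. If it is empty, return $0$.
> 2. Draw $\Theta(\Delta^{k-1})$ vertices of $\Phi$, uniformly and independently.
> 3. Query them and their neighbors, and compute the average $\bar f$ of their values $f(w)$.
> 4. Return $|\Phi|\,\bar f/u$.

**Lemma 4.** *With probability $1-o(1)$, no vertex with $c(w)=0$ is flagged.*

**Lemma 5.** *If $c(w)>0$, then $\pi(w)\ge\frac12\min(p,r)^k$.*

Theorem 3 follows from these lemmas. The sum $\sum_{w\in\Phi}f(w)$ has mean $u\rho(G)$, and $f(w)=O(c(w))=O(\Delta^{k-1})$. Flags at distance greater than two are independent, so the variance is at most $\Delta^{O(1)}\rho(G)$. For $t\ge\Delta^C$, the sum is within a factor $1\pm\epsilon/3$ of its mean with probability at least $1-\delta/3$. On the event of Lemma 4, the values of $f$ on $\Phi$ lie in $[1,O(\Delta^{k-1})]$. By Chebyshev's inequality, $\bar f$ then estimates their mean with the same accuracy and confidence. The algorithm makes $O(\Delta^k)$ queries.

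*Proof of Lemma 4.* Suppose that $\Gamma=G[N_G(w)]$ is $J$-free. If $w$ is hidden, $S_w$ is an induced subgraph of $\Gamma$, so $w$ is not flagged. If $w$ is visible, $\Gamma$ and its true hidden set form an explanation unless a balance condition fails. By Hoeffding's inequality, this has probability at most $2(n+1)^ke^{-2\eta^2d}=o(1/n)$. ∎

*Proof of Lemma 5.* Let $X=N_G(w)$, $h=|X|$ and $\Gamma=G[X]$. Let $L\subseteq X$ induce $J$, and let $Z$ be a maximum independent set of $\Gamma$. Expose the set $B$ of hidden vertices in $X\setminus L$. With probability at least $1/2$, it is balanced on $X$, on $Z$, and on $N_\Gamma(v)$ and $X\setminus N_\Gamma(v)$ for every $v\in X$. Fix such a $B$. It suffices to find one way of making the $k$ vertices of $L\cup\{w\}$ hidden or visible that flags $w$.

Call a set or quantity *small* if its size is $O(\eta)h$, and *large* if its size is at least $(\gamma-O(\eta))h$ for some $\gamma>0$. Here $\gamma$ and the implied constants depend only on $p$. We make finitely many comparisons, so for sufficiently small $\eta$, every large quantity below exceeds every small one. Since $h\ge d$, we may also assume that $\eta h>k$.

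If $J$ is complete, leave $L\cup\{w\}$ visible. Every supergraph of $S_w$ then contains $J$, so $w$ is flagged.

If $|Z|\le prh/2$, hide $w$ and leave $L$ visible. Then $S_w=\Gamma[X\setminus B]$ contains an induced $J$. In any explanation, $B'$ would be an independent set of $\Gamma$ of size at least $(p-\eta)(r-\eta)h>|Z|$. So $w$ is flagged.

From now on $Z$ is large, and we leave $w$ visible. For a $\Gamma$-independent set $I\subseteq L$, put $B_I=B\cup I$ and $S_I=\Gamma^{B_I}$. The set $L$ induces $J$ in $S_I$. We must find $I$ such that $S_I$ has no explanation.

If $J$ is edgeless, take $I=\emptyset$. In an explanation, $B\setminus B'$ and $Z\setminus B'$ are independent in $\Gamma'$, so each has fewer than $k$ vertices. Then $|B'|\ge|B|+|Z\setminus B|-2k$. Since $Z\setminus B$ is large, this contradicts balance on $X$.

It remains to treat the case where $J$ is one edge together with $a=k-3\ge1$ isolated vertices. Call $v\in X$ *low* if $|N_\Gamma(v)|\le3\eta h/p$, *high* if $|X\setminus N_\Gamma(v)|\le3\eta h/p$, and *middle* otherwise. By balance, a vertex outside $B$ has more than $k$ neighbors in $B$ unless it is low, and more than $k$ non-neighbors in $B$ unless it is high.

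Every explanation $(\Gamma',B')$ of $S_I$ must destroy the copy on $L$. So $\Gamma'$ has a *new edge*, absent from $S_I$, with both ends in $L\cap B'$. Call the explanation *direct* if $|B_I\setminus B'|<a$, and *crossed* otherwise.

**Claim A.** *Suppose that some large $\Gamma$-independent set $Y\subseteq X\setminus B_I$ has no $\Gamma$-neighbor in $I$. Then $S_I$ has no direct explanation.*

In a direct explanation, $B'\setminus B_I$ is small by balance. Every vertex of $B'\setminus B_I$ is low, because its neighbors in $B$ remain its neighbors in $S_I$ and so lie in $B\setminus B'$. Each end of a new edge is therefore low or in $I$. Remove from $Y$ the set $B'$ and the $\Gamma$-neighbors of the two ends. This removes a small set, so at least $a$ vertices remain. They lie outside $B_I\cup B'$, and hence have the same neighbors in $\Gamma$ and $\Gamma'$. Any $a$ of them, together with the new edge, induce $J$ in $\Gamma'$. This contradiction proves Claim A.

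**Claim B.** *In a crossed explanation of $S_I$, every middle vertex outside $B_I$ lies in $B'$. Moreover, $L\setminus I$ contains a middle vertex of large degree.*

Choose $Y_0\subseteq B_I\setminus B'$ of size $a$, and let $Z'$ be the set of vertices with no $\Gamma'$-neighbor in $Y_0$. The graphs $\Gamma'$ and $S_I$ agree on pairs meeting $Y_0$, so $Z'\supseteq B_I\supseteq Y_0$. An edge inside $Z'$ would induce $J$ together with $Y_0$, so $Z'$ is $\Gamma'$-independent. A vertex outside $Z'$ has a $\Gamma'$-neighbor in $Z'$, and $J$-freeness now gives:

> (∗∗) Every vertex outside $Z'$ has fewer than $a$ $\Gamma'$-non-neighbors in $Z'$.

Let $v\notin B_I$ be a middle vertex. In $S_I$ it has a neighbor in $B\subseteq Z'$, so $v\notin Z'$. It also has more than $k$ non-neighbors in $B$. By (∗∗), it must gain edges in $\Gamma'$, so $v\in B'$.

A new edge has an end $x\notin Z'$, and $x\in(L\setminus I)\cap B'$. The set $Z'\setminus B'$ is large, because $Z'\supseteq B$ and $B'$ is balanced on $Z'$. By (∗∗), $x$ is $\Gamma'$-adjacent to all but at most $a$ of its vertices. These edges belong to $S_I$, so $x$ has large degree in $\Gamma$ and is not low. Finally, $x\notin B_I$ and $B'$ is independent in $S_I$, so $x$ has no $\Gamma$-neighbor in the large set $B'$. Thus $x$ is not high. This proves Claim B.

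If $S_\emptyset$ has no explanation, we are done. Otherwise, let $(\Gamma',B')$ be one. It is crossed, by Claim A with $Y=Z\setminus B$. Let $I$ be the set of middle vertices of $L$. By Claim B, $I\subseteq B'\setminus B$, and $B'\setminus B$ is independent in $\Gamma$.

Claim B also gives a vertex $x\in I$ of large degree. Its neighbors in $B$ form a large set disjoint from $B'$. Hence $B\setminus B'$ is large. Since $|B|$ and $|B'|$ differ by a small amount, $Y=B'\setminus(B\cup L)$ is large too. This set is $\Gamma$-independent and has no $\Gamma$-neighbor in $I$.

By Claim A, $S_I$ has no direct explanation. By Claim B, it has no crossed explanation, since $L\setminus I$ contains no middle vertex. So hiding exactly $I$ within $L\cup\{w\}$ flags $w$. ∎

## 5 Estimating the Number of 4-Cycles without Degree Assumptions

We conclude with the proof of Theorem 4.

**Two Samples.** Use the estimator of Theorem 2(c). With probability $1-o(1)$, its declarations are wrong only at vertices of degree $O(\log n)$. There are $O(n^2\log^2n)$ cycles of length four through such vertices, so these mistakes change the output by $O(n^2\log^2n)$. With correct declarations, the estimator is unbiased and has variance $O(n^2\rho(G))$. Chebyshev's inequality gives the upper bound.

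**One Sample.** Let $U=U_1\cup U_2$ be a clique split into two parts of size $\lceil C_1t^{1/3}\rceil$, for a large constant $C_1$. Form $W$ by adding a vertex $v$ adjacent exactly to $U_1$. For $p$-random $A\subseteq U$, call $W^{A\cup\{v\}}$ a good block and $W^A$ a bad block.

A good block can be partitioned into a clique and an independent set, so it has no induced 4-cycle. In a bad block, $v$, any two vertices of $U_1\cap A$, and any vertex of $U_2\setminus A$ induce a 4-cycle. For large $C_1$, there are at least $27t$ of these with probability at least $0.9$. Furthermore, for $B\subseteq U$,
$$(W^A)^{B\cup\{v\}}=(W^{B\cup\{v\}})^A .$$
So a bad block with $v$ hidden has the same sample law as a good block with $v$ visible.

Take $g=\lfloor n/(2|V(W)|)\rfloor=\Theta(n/t^{1/3})$ blocks. Add one copy of $K_{b,b}$, where $b\ge2$ is minimal with $\rho_0=\binom b2^2\ge t$, and pad with isolated vertices. Note that $\rho_0\le9t$. Under $\nu_0$, all blocks are good. Under $\nu_1$, one uniformly chosen block is bad. Let $\nu_1'$ be $\nu_1$ conditioned on the bad block's vertex $v$ being hidden, an event of probability $p$.

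Mark the bad block and every good block whose vertex $v$ is visible. Disclose the marks, and let a query reveal the type of its block and its set $A$. Consider a $q$-query transcript that is possible under $\nu_0$ and has $M$ marks. Each unqueried marked block contributes $1/(rg)$ to the likelihood ratio of $\nu_1'$ to $\nu_0$, so this ratio is at least $(M-q)/(rg)$. Under $\nu_0$, $M$ is binomial with parameters $g$ and $r$. The total variation distance is therefore at most
$$\frac1{\sqrt{rg}}+\frac q{rg}.$$
Since $t\le n^3/C$, we may assume $rg\ge400$. If $q\le rg/20$, the distance is at most $0.1$.

Under $\nu_0$, an estimator with $\delta\le p/4$ returns at most $1.5\rho_0$ with probability at least $3/4$. Under $\nu_1'$, it then does so with probability at least $0.65$, while $\rho(G)\ge4\rho_0$ with probability at least $0.9$. Its failure probability under $\nu_1$ is thus at least $0.55p>\delta$, a contradiction. Hence $q>rg/20=\Omega(n/t^{1/3})$. ∎

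## References

Assadi, S.; Kapralov, M.; and Khanna, S. 2019. A Simple Sublinear-Time Algorithm for Counting Arbitrary Subgraphs via Edge Sampling. In *Proc. of ITCS 2019*. arXiv:1811.07780.

Chang, J.; Kolaczyk, E. D.; and Yao, Q. 2022. Estimation of Subgraph Densities in Noisy Networks. *Journal of the American Statistical Association* 117. arXiv:1803.02488.

Eden, T.; Ron, D.; and Seshadhri, C. 2018. On Approximating the Number of $k$-Cliques in Sublinear Time. In *Proc. of STOC 2018*, 722–734.

Erdős, P.; and Sachs, H. 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe* 12: 251–257.

Fotakis, D.; Pittas, T.; and Skoulakis, S. 2021. Estimating the Number of Induced Subgraphs from Incomplete Data and Neighborhood Queries. In *Proc. of the AAAI Conference on Artificial Intelligence* 35(5).

Horvitz, D. G.; and Thompson, D. J. 1952. A Generalization of Sampling Without Replacement from a Finite Universe. *Journal of the American Statistical Association* 47: 663–685.

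Klusowski, J. M.; and Wu, Y. 2018. Counting Motifs with Graph Sampling. In *Proc. of COLT 2018*. arXiv:1802.07773.
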